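# Sharp memory estimates for continuous strategies in differential games, with consequences for neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a fully observed, time-discrete differential game, an optimal non-anticipative strategy can be chosen as a measurable function of the current state and adverse control. We study how much of this reduction survives for continuous deterministic strategies, such as neural networks. Assume that the data are Lipschitz, and that the dynamics are separated and affine in an adverse control ranging over a convex set. Then every continuous non-anticipative strategy can be replaced by one with an $m$-dimensional memory at a loss $O(1/m)$, uniformly in the number $N$ of time steps.

Our main result is that this estimate is sharp. In each dimension $d=13,16,19,\dots$ we construct one game with fixed horizon, state-independent dynamics and a maximum running cost. On a set of initial states with non-empty interior, its value is attained by a continuous strategy for every $N$. On the same set, the best continuous strategies with memory $m$ lose $d/(d+m)$, up to universal factors, as long as $d+m\le c\,dN$. In this game, an accuracy $O(1/N)$ therefore requires a memory proportional to the size of the entire history.

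**Keywords:** differential games, non-anticipative strategies, continuous feedback, recurrent neural networks, lower bounds, loop spaces.

## 1 Introduction

The strategies of Elliott and Kalton [9] may use the whole past of the adverse control. For computation, strategies with few arguments are preferable. Krasovskii and Subbotin [13] developed a theory in which they depend only on the current position, in general discontinuously.

Bokanowski and Warin [3, Theorem 2.3] give a semi-discrete version of this reduction: the value is unchanged when the strategies $\alpha_k(x,b_0,\dots,b_k)$ are replaced by measurable feedbacks $\alpha_k(x_k,b_k)$. The number of arguments then no longer grows with the number $N$ of steps [3, Remark 2.6], and their schemes approximate these feedbacks by neural networks. They also bound the time discretization error by $O(1/N)$ for separated dynamics with convex velocity sets [3, Theorem 2.7].

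Neural networks are continuous, however, and continuity has a price. This goes back to Barabanova and Subbotin [1]; further examples are given by Brykalov [6]. In some games even the whole past does not help, as Bollobás, Leader and Walters show for the lion and man problem [4, Theorem 7]. We are interested in the opposite situation. Suppose that an optimal continuous strategy exists. How many of its arguments can be removed?

The closest earlier argument that we know is due to Belabbas and Ko [2]. They obstruct strong global stabilization on a non-contractible manifold by a finite-dimensional dynamic feedback, because the state space of the controller would have the homology of a loop space. We use the same invariant. Their result is qualitative and concerns asymptotic stabilization, whereas we need a rate on a fixed time interval. The cycles that we use are classical [5], as is the linear relation between the length of loops and the homological degrees that they carry [10].

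Memory lower bounds are also known for encoding a class of functions continuously [8], for approximating a prescribed sequence model [14], and for specifications that depend on the history [7]. These do not apply here. Our player has nothing to reconstruct, and the current state is already a sufficient statistic.

We consider strategies that carry a continuously updated memory in $\mathbb R^m$, and prove three results.

- For separated dynamics that are affine in a convex adverse control, restricting a continuous strategy to memory $m$ costs $O(1/m)$, uniformly in $N$ (Theorem 2.2).
- In each dimension $d=3D+4$, $D\ge3$, a single game attains this bound, including its dependence on $d$, until $d+m$ reaches a fixed fraction of $dN$ (Theorem 2.3). This is the main result.
- In a smooth system on the unit sphere of $\mathbb R^D$, with a terminal cost and horizon $T$, the memory needed for large $N$ lies between $(D-2)T/2\pi-O(D)$ and $DT/2\pi+O(D)$. Below this range the loss is at least the diameter of the sphere (Theorem 6.1).

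The main difficulty is to obtain long loops in a fixed time. A Lipschitz vector field tangent to concentric spheres turns them at a bounded angular speed, however small they are. We use the running cost instead. It lets the adversary force the first player to walk on a sphere of radius $\rho$ at an angular speed of order $1/\rho$, with a penalty of order $\rho$ for refusing.

Section 2 contains the definitions and main statements, and Section 3 the topological lemma. The game is built in Section 4 and the lower bound is proved in Section 5. Section 6 treats the smooth example. The upper bound is proved in Appendix A.

**Notations.** The norm $|\cdot|$ is Euclidean, and matrices carry the operator norm. We write $a\vee b=\max(a,b)$ and $a_+=a\vee0$. The projection onto the closed unit ball is denoted by $\Pi$. For paths, $\gamma*\gamma'$ is the concatenation and $\bar\gamma$ the reversed path. Homology is singular homology with coefficients in $\mathbb Z/2$.

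## 2 Setting of the problem and main results

**Preliminary definitions.** We work under the following assumptions.

**(H0)** *The sets $A\subset\mathbb R^{n_A}$ and $B\subset\mathbb R^{n_B}$ are non-empty and compact, and $B$ is convex.*

**(H1)** *The dynamics on $\mathbb R^d$ are $f(x,a,b)=f_1(x,a)+f_2(x)b$, where $f_1$ is Lipschitz and $f_2$ is a bounded Lipschitz matrix field.*

**(H2)** *The costs $g,\varphi:\mathbb R^d\to\mathbb R$ are Lipschitz.*

Let $L$ be a common bound for these Lipschitz constants and for $|f_1(0,a)|$, $|f_2(x)|$ and $|b|$.

**The semi-discrete problem.** Let $\tau=T/N$ and $t_k=k\tau$. As in [3], controls $a\in A^N$ and $b\in B^N$ define a trajectory and a cost by
$$
x_0=x,\qquad x_{k+1}=x_k+\tau f(x_k,a_k,b_k),\qquad J_0(x,a,b)=\max_{0\le k<N}g(x_k)\vee\varphi(x_N).
$$
A map $\alpha:\mathbb R^d\times B^N\to A^N$ is *non-anticipative* if $\alpha_k$ depends only on $(x,b_0,\dots,b_k)$. It guarantees the cost
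$$
\mathcal J(x,\alpha)=\sup_{b\in B^N}J_0(x,\alpha(x,b),b).
$$
The value $V_0(x)$ is the infimum of $\mathcal J(x,\alpha)$ over measurable non-anticipative maps. We denote by $\mathcal S_N^\infty$ the set of continuous ones.

**Strategies with memory.** For $m\ge0$, let $\mathcal S_N^m\subset\mathcal S_N^\infty$ consist of the strategies generated by
$$
a_k=\hat\alpha_k(x_k,h_k,b_k),\qquad h_{k+1}=\mu_k(x_k,h_k,b_k),\qquad h_0=0\in\mathbb R^m. \tag{1}
$$
Here $\hat\alpha_k$ and $\mu_k$ are arbitrary continuous maps on $\mathbb R^d\times\mathbb R^m\times B$, with values in $A$ and $\mathbb R^m$ respectively. The case $m=0$ gives the continuous feedbacks of the form used in [3]. Set
$$
W_N^m(x)=\inf_{\alpha\in\mathcal S_N^m}\mathcal J(x,\alpha),\qquad\text{so that}\qquad V_0\le W_N^\infty\le W_N^{m+1}\le W_N^m .
$$

**Remark 2.1.** A recurrent network with continuous activations, outputs in $A$ and hidden state in $\mathbb R^m$ has the form (1), whatever its depth, width and weights. Conversely, let $A$ be convex. Universal approximation on compact sets [12], followed by projection onto $A$, shows that $W_N^m(x)$ is also the infimum over such networks, with weights depending on $k$.

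We begin with the upper bound.

**Theorem 2.2.** *Assume (H0)–(H2). There is a constant $C=C(L,T)$ with the following property. For all $N\ge1$, $m\ge0$ and $\alpha\in\mathcal S_N^\infty$, there is $\alpha'\in\mathcal S_N^m$ such that*
$$
\mathcal J(x,\alpha')\le\mathcal J(x,\alpha)+C(1+|x|)\,\frac{d+n_B}{d+n_B+m}\qquad\text{for all }x\in\mathbb R^d .
$$

The main result shows that this cannot be improved, even for the simplest dynamics.

**Theorem 2.3.** *There are universal constants $c,C>0$ such that the following holds. Let $D\ge3$, $d=3D+4$ and $T=14$. There is a game satisfying (H0)–(H2), with $n_B=D+2$, $L\le C$, $A$ convex, and $f$ affine in $(a,b)$ and independent of $x$. There is also a compact convex set $\Omega\subset\mathbb R^d$ with non-empty interior. They have the following properties.*

*(i) For every $N\ge1$ there is $\alpha\in\mathcal S_N^\infty$ such that $\mathcal J(x,\alpha)=V_0(x)=0$ for all $x\in\Omega$.*

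*(ii) Whenever $d+m\le c\,dN$,*
$$
c\,\frac d{d+m}\ \le\ W_N^m(x)\ \le\ C\,\frac d{d+m}\qquad\text{for all }x\in\Omega .
$$

This game satisfies the assumptions of [3, Theorem 2.7], so its continuous-time value also vanishes on $\Omega$. The accuracy $O(\tau)$ of that theorem can be kept only at the following price.

**Corollary 2.4.** *In the game of Theorem 2.3, suppose that $W_N^m(x)\le C_0\tau$ for some $x\in\Omega$ and $C_0\ge1$. Then*
$$
d+m\ \ge\ \frac{c}{14C_0}\,dN .
$$

*Proof.* Either $d+m>c\,dN$, or part (ii) gives $cd/(d+m)\le14C_0/N$. ∎

For comparison, the whole adverse control consists of $n_BN\le dN$ real numbers.

**Remark 2.5.** The lower bound holds at every point of $\Omega$, and hence in expectation for any random initial state in $\Omega$. When $m=0$, the adversary faces a deterministic control problem, for which dynamic programming gives an optimal Borel feedback. The bound therefore also applies to the expectation formula of [3, Theorem 3.6], once $\alpha$ is required to be continuous.

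In particular, the approximation by Lipschitz feedbacks stated in [3, Lemma 5.1(i)] needs further assumptions. The mollification used there does not converge uniformly in the adverse control. Theorem 2.3 shows that neither the existence of an optimal continuous strategy nor a fixed number of extra variables repairs this.

## 3 A dimension bound for families of paths

Let $D\ge3$ and $q=D-2$. Let $S$ be the unit sphere of $\mathbb R^D$, $e_1$ its pole, and $E=S\cap e_1^\perp$ its equator, a sphere of dimension $q$. Let $\Lambda$ be the space of loops in $S$ based at $e_1$. It is path-connected. We use two classical facts.

**(F1)** With the product induced by concatenation, $H_*(\Lambda)$ is the polynomial algebra on one generator $\mathsf u$ of degree $q$ (Bott and Samelson [5]; see also [11, Sections 3.C and 4.J]).

**(F2)** If $U\subset\mathbb R^M$ is open and $M\ge1$, then $H_i(U)=0$ for $i\ge M$ [11, Proposition 3.29].

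For an even integer $n\ge2$ and $\theta\in E^n$, consider the unit-speed loop
$$
\Gamma_\theta(t)=\cos t\;e_1+|\sin t|\;\theta_j,\qquad (j-1)\pi\le t\le j\pi,\quad 1\le j\le n .
$$
It runs from pole to pole $n$ times, along the meridians $\theta_1,\dots,\theta_n$.

**Lemma 3.1.** *The map $\Gamma:E^n\to\Lambda$ is non-zero on $H_{qn}$.*

*Proof.* For $\vartheta\in E$, let $\gamma_\vartheta$ be the meridian from $e_1$ to $-e_1$ through $\vartheta$. Fix $\vartheta_*\in E$ and put $c_\vartheta=\gamma_\vartheta*\bar\gamma_{\vartheta_*}$. The map $(\vartheta,t)\mapsto c_\vartheta(t)$, from the suspension of $E$ to $S$, has degree $\pm1$. Thus $\vartheta\mapsto c_\vartheta$ generates $\pi_q(\Lambda)=\pi_{q+1}(S)$. By the Hurewicz theorem it represents $\mathsf u$.

Reversal is a homeomorphism of $\Lambda$, so it fixes the only non-zero class in $H_q(\Lambda)$. Cancelling the factors $\bar\gamma_{\vartheta_*}*\gamma_{\vartheta_*}$ shows that $\Gamma$ is homotopic to
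$$
\theta\mapsto c_{\theta_1}*\bar c_{\theta_2}*\dots*c_{\theta_{n-1}}*\bar c_{\theta_n}.
$$
This map sends the fundamental class of $E^n$ to $\mathsf u^n$, which is non-zero by (F1). ∎

In the next lemma, $P$ will be a set of adverse controls, and $\xi$ will be everything the first player knows at an intermediate time. Let
$$
O=\{z\in\mathbb R^D:\ 0\notin[z,e_1]\}=\mathbb R^D\setminus(-\infty,0]\,e_1 .
$$
This set is open and star-shaped with respect to $e_1$.

**Lemma 3.2.** *Let $T_0<T_1<T_2$, and let $P$ be a convex subset of a Euclidean space. Let $(z_b)_{b\in P}$ be a continuous family of paths $[T_0,T_2]\to\mathbb R^D\setminus\{0\}$, all with both endpoints in $O$. Assume the following.*

*(a) There are continuous maps $\xi:P\to\mathbb R^M$ and $R:\mathbb R^M\to C([T_1,T_2],\mathbb R^D)$, with $M\geq1$, such that $z_b=R(\xi(b))$ on $[T_1,T_2]$.*

*(b) For some even $n\ge2$ there are continuous maps $\iota:E^n\to P$ and $\psi:[T_0,T_1]\to[0,n\pi]$, with $\psi(T_0)=0$ and $\psi(T_1)=n\pi$, such that*
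$$
0\notin\big[z_{\iota(\theta)}(t),\,\Gamma_\theta(\psi(t))\big]\qquad\text{for all }\theta\in E^n,\ t\in[T_0,T_1].
$$

*Then $M>(D-2)n$.*

*Proof.* Let $z$ be a path in $\mathbb R^D\setminus\{0\}$ with both endpoints in $O$. Join these endpoints to $e_1$ by segments and project radially onto $S$. This gives a loop $\mathrm{cl}(z)\in\Lambda$ that depends continuously on $z$. Since $P$ is convex, the map $b\mapsto\mathrm{cl}(z_b)$ is null-homotopic.

Let $z'_\theta$ and $z''_\theta$ be the restrictions of $z_{\iota(\theta)}$ to $[T_0,T_1]$ and $[T_1,T_2]$. By (b), their common endpoint lies in $O$. Inserting the segment from this point to $e_1$ and back shows that $\theta\mapsto\mathrm{cl}(z'_\theta)*\mathrm{cl}(z''_\theta)$ is null-homotopic.

By (b) again, the linear homotopy from $z'_\theta$ to $\Gamma_\theta\circ\psi$ avoids $0$ and keeps the endpoints in $O$. Hence $\theta\mapsto\mathrm{cl}(z'_\theta)$ is homotopic to $\Gamma$. It follows that $\Gamma$ is homotopic to
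$$
\theta\mapsto\overline{\mathrm{cl}(z''_\theta)}=\overline{\mathrm{cl}\big(R(\xi(\iota(\theta)))\big)} .
$$
This map factors through the set $U$ of points of $\mathbb R^M$ whose image under $R$ avoids $0$ and has both endpoints in $O$. The set $U$ is open. Lemma 3.1 gives $H_{qn}(U)\ne0$, so $qn<M$ by (F2). ∎

## 4 Construction of the game

**A family of maps of the sphere.** For $|\nu|\le1$, let $Q_\nu:S\to S$ be the time-one map of
$$
\dot p=X_\nu(p):=\nu-(\nu\cdot p)\,p .
$$
Extend it to the unit ball by $Q_\nu(tp)=tQ_\nu(p)$ for $0\le t\le1$. Then $Q_\nu^{-1}=Q_{-\nu}$, and $Q_{t\nu}Q_{t'\nu}=Q_{(t+t')\nu}$ whenever these maps are defined.

For $p,p'\in S$ we have $|X_\nu(p)-X_{\nu'}(p)|\le|\nu-\nu'|$ and
$$
(p-p')\cdot\big(X_\nu(p)-X_\nu(p')\big)=-\tfrac12\,\nu\cdot(p+p')\,|p-p'|^2\le|p-p'|^2 .
$$
Gronwall's lemma and the identity $|tp-t'p'|^2=(t-t')^2+tt'|p-p'|^2$ now give, on the unit ball,
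$$
|Q_\nu(z)-Q_{\nu'}(z')|\le3|z-z'|+2|\nu-\nu'| . \tag{2}
$$

For $r\in\mathbb R$ and $y,z\in\mathbb R^D$, define
$$
\Phi(r,y,z)=r\,Q_{\Pi(y/r)}\big(\Pi(z/r)\big)\quad\text{if }r>0,\qquad\Phi(r,y,z)=0\quad\text{if }r\le0 .
$$
Comparing lengths along a ray gives
$$
|\Pi(y/r')-\Pi(y/r)|\le\frac{r-r'}r\qquad\text{for }0<r'\le r. \tag{3}
$$
By (2), (3) and the bound $|\Phi|\le r_+$, the map $\Phi$ is Lipschitz, with constants $6$, $2$ and $3$ in $r$, $y$ and $z$ respectively.

**Dynamics.** The state is $x=(s,r,y,w^1,w^2,z^1,z^2)$, with $s,r,w^i\in\mathbb R$ and $y,z^i\in\mathbb R^D$. The superscripts $i=1,2$ are labels. The controls are $a=(\kappa^1,\kappa^2,\zeta^1,\zeta^2)$ and $b=(\lambda,\beta,u)$, with $\zeta^i,u\in\mathbb R^D$. Writing $\lambda^1=\lambda$ and $\lambda^2=1-\lambda$, we set
$$
A=\{0\le\kappa^i\le2,\ \ |\zeta^i|\le13\kappa^i\ \ (i=1,2)\},\qquad B=\{0\le\beta\le\min(\lambda^1,\lambda^2),\ \ |u|\le1\},
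$$
$$
\dot s=1,\qquad\dot r=-\beta,\qquad\dot y=u,\qquad\dot w^i=\lambda^i-\kappa^i,\qquad\dot z^i=\zeta^i .
$$

**Costs.** Let
$$
g_1=\big||z^1|-r_+\big|,\qquad g_2=|w^1|\vee|w^2|\vee|z^2-\Phi(r,y,z^1)| .
$$
The running and terminal costs are
$$
g=\min\big(g_1,(s-2)_+\big)\vee\min\big(g_2,(s-2)_+,(7-s)_+\big),\qquad\varphi=|z^1-r_+e_1| .
$$
We take $T=14$ and
$$
\Omega=\{0\le s\le1,\ \ \tfrac12\le r,w^1,w^2\le1,\ \ |y|,|z^1|,|z^2|\le1\}.
$$
Assumptions (H0)–(H2) hold with $L$ independent of $D$.

The game can be read as follows. The first player moves two points on a sphere, whose radius $r$ is set by the adversary. Through $y$, the adversary also prescribes their relative position. Each point has a fuel tank $w^i$, which is supplied at rate $\lambda^i$ and must stay empty. By cutting off the two supplies in turn, the adversary freezes one point and then the other, and so makes the pair walk. After $s=7$ the first player is released and must bring $z^1$ to the pole along the sphere.

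*Proof of Theorem 2.3(i).* Since the costs are non-negative, it suffices to find a continuous strategy with zero cost. We define it for $x\in\Omega$ and extend it by projecting $x$ onto $\Omega$. The strategy obeys the adversary until time $7$ and then retraces its path.

*Step 1: the directions.* The sequences $r_k$ and $y_k$ depend only on $x$ and $b$, and $r_k$ is non-increasing. While $r_k>0$, put $\nu_k=\Pi(y_k/r_k)$. By (3),
$$
|\nu_{k+1}-\nu_k|\le2\tau/r_{k+1}\qquad\text{if }r_{k+1}>0 .
$$

We define $p_k^i\in S$ for all $k$ with $r_k>0$. Start from $p_0^1=e_1$ and $p_0^2=Q_{\nu_0}(e_1)$. For $k+1\le N/2$, let
$$
\bar\nu_k=\lambda_k^1\nu_k+\lambda_k^2\nu_{k+1},\qquad p_{k+1}^2=Q_{\bar\nu_k}(p_k^1),\qquad p_{k+1}^1=Q_{-\nu_{k+1}}(p_{k+1}^2).
$$
For $k>N/2$, let $p_k^i=p_{N-k}^i$.

For $k\le N/2$ we have $p_k^2=Q_{\nu_k}(p_k^1)$. For $k+1\le N/2$, inequality (2) therefore gives
$$
|p_{k+1}^2-p_k^2|\le2\lambda_k^2|\nu_{k+1}-\nu_k|,
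$$
$$
|p_{k+1}^1-p_k^1|\le3\,|Q_{\bar\nu_k}(p_k^1)-Q_{\nu_{k+1}}(p_k^1)|\le6\lambda_k^1|\nu_{k+1}-\nu_k| .
$$
Set $\bar\lambda_k^i=\lambda_k^i$ if $k+1\le N/2$, and $\bar\lambda_k^i=1$ otherwise. We claim that
$$
r_{k+1}|p_{k+1}^i-p_k^i|\le12\tau\bar\lambda_k^i\qquad\text{whenever }r_{k+1}>0. \tag{4}
$$
This has just been shown for $k+1\le N/2$. If $k=(N-1)/2$, the increment vanishes. If $k\ge N/2$, it reverses an earlier increment, whose size is at most $12\tau/r_{N-k}\le12\tau/r_{k+1}$.

*Step 2: the positions.* Let $\bar z_k^i=r_kp_k^i$ if $r_k>0$, and $\bar z_k^i=0$ otherwise. This is a continuous function of $(x,b_0,\dots,b_{k-1})$, because it is continuous where $r_k>0$ and has norm $(r_k)_+$ everywhere. From (4) and $\beta_k\le\bar\lambda_k^i$ we get
$$
|\bar z_{k+1}^i-\bar z_k^i|\le13\tau\bar\lambda_k^i .
$$
This also holds when $r_{k+1}\le0$, since the left-hand side is then $(r_k)_+\le\tau\beta_k$.

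*Step 3: the controls.* Let $\omega_k=(1-t_k)_+$ and $\delta_k=(\omega_k-\omega_{k+1})/\tau\in[0,1]$. Define
$$
\kappa_k^i=\bar\lambda_k^i+\delta_kw_0^i,\qquad\zeta_k^i=\frac{\bar z_{k+1}^i-\bar z_k^i}\tau-\delta_k(z_0^i-\bar z_0^i).
$$
These controls are continuous and non-anticipative. They lie in $A$, because $w_0^i\le1$ and $|z_0^i-\bar z_0^i|\le2\le13w_0^i$. The resulting trajectory satisfies
$$
z_k^i=\bar z_k^i+\omega_k(z_0^i-\bar z_0^i)\quad(k\le N),\qquad w_k^i=\omega_kw_0^i\quad(k\le N/2).
$$
Thus $g_1(x_k)=0$ for $t_k\ge1$, and $g_2(x_k)=0$ for $1\le t_k\le7$. We also have $s_k\le2$ for $t_k\le1$, and $s_k\ge7$ for $t_k\ge7$. Hence $g(x_k)=0$ for all $k$. Finally $z_N^1=(r_N)_+e_1$, so $\varphi(x_N)=0$. ∎

## 5 Lower bound analysis

The upper bound in Theorem 2.3(ii) follows from part (i) and Theorem 2.2, since $n_B\le d$ and $|x|\le3$ on $\Omega$. We prove the lower bound with $c=10^{-7}$, making no attempt to optimize the constant.

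**Choice of the scale.** Assume $d+m\le c\,dN$. Let $n$ be the smallest even integer such that
$$
(D-2)\,n\ge d+m, \tag{5}
$$
and let $I=6(n+1)$. Since $3(D-2)\le d\le13(D-2)$,
$$
I\le\frac{12(d+m)}{D-2}\le156\,\frac{d+m}d .
$$
Put
$$
K=\Big\lfloor\frac1{2I\tau}\Big\rfloor,\qquad\rho=K\tau,\qquad\eta=\frac1{4000},\qquad\varepsilon=\eta\rho .
$$
We have $1/(2I\tau)=N/(28I)\ge14$. Consequently
$$
K\ge14,\qquad\frac1{4I}\le\rho\le\frac1{2I},\qquad\varepsilon\ge c\,\frac d{d+m}. \tag{6}
$$

Fix $x\in\Omega$. For the rest of this section, suppose that some $\alpha\in\mathcal S_N^m$ satisfies $\mathcal J(x,\alpha)\le\varepsilon$. By (6), it suffices to derive a contradiction.

**The adverse controls.** Let $k_0=\lceil3/\tau\rceil$, so that $3\le t_{k_0}\le4$. Before step $k_0$ the adversary plays the admissible constant control
$$
\lambda=\tfrac12,\qquad\beta=(r_0-\rho)/t_{k_0},\qquad u=-y_0/t_{k_0}.
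$$
This gives $r_{k_0}=\rho$ and $y_{k_0}=0$. From then on we only use controls with $\beta=0$. Since $\varepsilon<1$, the bound on the cost implies, for every such continuation,
$$
\big||z_k^1|-\rho\big|\le\varepsilon\quad(k_0\le k\le N),\qquad|z_N^1-\rho e_1|\le\varepsilon, \tag{7}
$$
$$
|w_k^i|\le\varepsilon,\qquad|z_k^2-\Phi(\rho,y_k,z_k^1)|\le\varepsilon\qquad(t_{k_0}\le t_k\le5). \tag{8}
$$

For $\nu\in S$, a *cycle towards $\nu$* consists of $K$ steps with $(\lambda^1,\lambda^2,u)=(0,1,\nu)$, followed by $K$ steps with $(\lambda^1,\lambda^2,u)=(1,0,-\nu)$. It lasts a time $2\rho$ and moves $y$ from $0$ to $\rho\nu$ and back. By (6), $I$ consecutive cycles started at step $k_0$ end by time $5$.

**Lemma 5.1.** *Consider a cycle towards $\nu$ that starts with $y=0$ and takes place within $[t_{k_0},5]$. Suppose that the angle between $z^1$ and $\nu$ is at most $\pi/3$ at its start. Then $z^1\cdot\nu>0$ at every step of the cycle, and the angle is at most $\pi/6$ at its end.*

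*Proof.* Let $p\in S$ be the direction of $z^1$ at the start. During the first half $\lambda^1=0$, so (8) gives $\tau\sum\kappa_k^1\le2\varepsilon$. Hence $z^1$ moves by at most $26\varepsilon$. With (7), this gives
$$
|z^1/\rho-p|\le27\eta\qquad\text{throughout the first half.}
$$
At mid-cycle $y=\rho\nu$, so (2) and (8) yield $|z^2/\rho-Q_\nu(p)|\le82\eta$.

During the second half $z^2$ moves by at most $26\varepsilon$, for the same reason. At a step where $y=(1-\sigma)\rho\nu$, with $0\le\sigma\le1$, we therefore obtain from (8)
$$
\big|Q_{(1-\sigma)\nu}\big(\Pi(z^1/\rho)\big)-Q_\nu(p)\big|\le109\eta .
$$
Applying $Q_{-(1-\sigma)\nu}$ and using (2) and (7), we find
$$
|z^1/\rho-Q_{\sigma\nu}(p)|\le328\eta=0.082 .
$$
So at every step of the cycle, $z^1$ makes an angle less than $0.09$ with some point $Q_{\sigma\nu}(p)$. We have $\sigma=0$ in the first half and $\sigma=1$ at the end.

The angle $\phi(\sigma)$ between $Q_{\sigma\nu}(p)$ and $\nu$ solves $\phi'=-\sin\phi$. Thus $\tan(\phi(\sigma)/2)=\exp(-\sigma)\tan(\phi(0)/2)$. It follows that $\phi(\sigma)\le\pi/3$ and
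$$
\phi(1)\le2\exp(-1)\tan(\pi/6)<0.43 .
$$
Since $\pi/3+0.09<\pi/2$ and $0.43+0.09<\pi/6$, both claims follow. ∎

*Proof of the lower bound in Theorem 2.3(ii).* Let $\nu_0$ be the direction of $z_{k_0}^1$. Choose $\nu_1,\dots,\nu_6$ equally spaced on a shortest arc from $\nu_0$ to $\nu_6=e_1$. For $\theta\in E^n$, continue with
$$
\nu_{6+j}=\Gamma_\theta(j\pi/6),\qquad1\le j\le6n .
$$
Consecutive points make an angle at most $\pi/6$. Let the adversary play the cycles towards $\nu_1,\dots,\nu_I$. By induction, Lemma 5.1 applies to each of them.

The first six cycles do not depend on $\theta$. They end at step $k_1=k_0+12K$, where $z_{k_1}^1\cdot e_1>0$. The last cycle ends at step $k_2=k_0+2IK$.

We apply Lemma 3.2 with $(T_0,T_1,T_2)=(t_{k_1},t_{k_2},T)$ and the convex set
$$
P=\{(b_{k_1},\dots,b_{k_2-1})\in B^{k_2-k_1}:\ \beta_k=0\text{ for all }k\}.
$$
Complete each $b\in P$ by the fixed controls above before step $k_1$, and by the constant control $(\frac12,0,0)$ from step $k_2$ on. Let $z_b$ be the piecewise linear interpolation of the points $z_k^1$ produced by $\alpha$. It depends continuously on $b$.

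Each segment of $z_b$ has length at most $26\tau$. By (6) and (7), its endpoints have norm at least $(1-\eta)K\tau>13\tau$. Hence $z_b$ avoids $0$. Both endpoints of $z_b$ have a positive scalar product with $e_1$, so they lie in $O$.

For (a), take $\xi(b)=(x_{k_2},h_{k_2})\in\mathbb R^{d+m}$. From step $k_2$ on the adverse control is fixed. By (1), the rest of the trajectory is then a continuous function of $\xi(b)$, and this function is defined on all of $\mathbb R^{d+m}$.

For (b), let $\iota(\theta)\in P$ consist of the cycles towards $\nu_7,\dots,\nu_I$, and let $\psi$ be affine. The map $\iota$ is continuous. During the cycle towards $\nu_{6+j}$, both $z_{\iota(\theta)}(t)$ and $\Gamma_\theta(\psi(t))$ lie in the half-space $\{z\cdot\nu_{6+j}>0\}$. The segment between them therefore avoids $0$.

Lemma 3.2 gives $d+m>(D-2)n$, which contradicts (5). ∎

## 6 An example with smooth dynamics and terminal cost

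On long horizons, Lemma 3.2 gives a loss of order one without any running cost.

Let $D\ge3$ and $T>2$, and let $A=B$ be the closed unit ball of $\mathbb R^D$. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Let $G$ be a smooth matrix field such that $G(z)$ is the orthogonal projection onto $z^\perp$ for $|z|\ge\frac12$. Consider
$$
\dot s=1,\qquad\dot z=G(z)\big(\chi(s)\,a+\chi(-s)\,b\big),\qquad g=0,\qquad\varphi=|z-e_1|,
$$
with initial state $x=(-T/2,e_1)$. The adversary first moves the point away from the pole, and the first player then tries to bring it back. Each can cover the length
$$
\ell=\int_0^{T/2}\chi(s)\,ds\in[T/2-1,\ T/2].
$$

**Theorem 6.1.** *For this game and all sufficiently large $N$, the following holds.*

*(i) If $n$ is even, $n\pi\le\ell$ and $0\le m\le(D-2)n-D$, then $W_N^m(x)\ge2$.*

*(ii) If $m\ge D(\lfloor\ell/\pi\rfloor+1)$, then $W_N^m(x)\le C\tau$, with $C$ independent of $N$.*

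*Proof.* We use two observations. First, the Euler increments of $z$ are orthogonal to $z_k$. The interpolated trajectory therefore satisfies $1\le|z|\le1+C\tau$.

Second, the system is control-affine with bounded Lipschitz coefficients. Given measurable controls, the Euler trajectory driven by their averages over each step stays within $C\tau$ of the exact trajectory. Indeed, freezing the coefficients causes an error $O(\tau^2)$ per step, and Gronwall's lemma applies.

(i) Suppose that a strategy in $\mathcal S_N^m$ guarantees a cost less than $2$. Since $|z_N|\ge1$, it always ends in $O$.

Let $k_1=\lceil N/2\rceil$ and $P=B^{k_1}$, and set $b_k=0$ for $k\ge k_1$. We apply Lemma 3.2 to the interpolated trajectories, with times $(0,t_{k_1},T)$. Since $s_{k_1}$ is fixed, (a) holds with $\xi=(z_{k_1},h_{k_1})\in\mathbb R^{D+m}$.

For (b), put
$$
\psi(t)=\frac{n\pi}\ell\int_0^t\chi(T/2-t')\,dt',\qquad b^\theta(t)=\frac{n\pi}\ell\,\Gamma_\theta'(\psi(t))\in B,
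$$
with one-sided derivatives at the corners. The exact trajectory for the controls $(0,b^\theta)$ is $\Gamma_\theta\circ\psi$. Let $\iota(\theta)$ be the step averages of $b^\theta$, which are continuous in $\theta$. The first player has no effect before step $k_1$. Hence, for large $N$,
$$
|z_{\iota(\theta)}(t)-\Gamma_\theta(\psi(t))|\le C\tau<1\qquad\text{on }[0,t_{k_1}].
$$
This proves (b). Thus $D+m>(D-2)n$, a contradiction.

(ii) Let $n=\lfloor\ell/\pi\rfloor+1$. Choose $0=\sigma_0<\dots<\sigma_n=T/2$ so that $\chi(T/2-t)$ has integral $\ell/n$ on each subinterval. The strategy stores the $n$ points $z_{\lfloor\sigma_j/\tau\rfloor}$, $1\le j\le n$. Denote their directions by $p_j$, and let $p_0=e_1$. For large $N$, consecutive directions make an angle at most $\ell/n+C\tau<\pi$. The shortest arc between them is then unique and depends continuously on its endpoints.

On $[T-\sigma_j,T-\sigma_{j-1}]$, follow the arc from $p_j$ to $p_{j-1}$ at a speed proportional to $\chi(s)$. This is an exact trajectory ending at $e_1$, for a control of norm at most $1+C\tau$. Project this control onto $A$ and average it over each step.

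The resulting controls are continuous on the compact set of possible stored values. They extend to all memory values by Tietze's theorem and projection onto $A$. They matter only for $k>N/2$, when all the points have been stored. The two observations, with one more use of Gronwall's lemma, give $|z_N-e_1|\le C\tau$. ∎

**Conclusion.** Under (H0)–(H2), the worst-case loss caused by limiting a continuous strategy to memory $m$, taken over all $N$, has the exact order $1/m$. In the games of Theorem 2.3, first-order accuracy in time allows the history to be compressed by a constant factor only. These statements concern deterministic continuous strategies evaluated against all adverse controls. They do not cover randomized or discontinuous strategies, or an adversary confined to an approximation space. We do not know whether the upper bound $O(1/m)$ extends to coupled dynamics.

## A Proof of Theorem 2.2

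We run $\alpha$ in an auxiliary game, in the spirit of control with a guide [13]. The adverse control is averaged over blocks, as in [3, Proposition B.1]. A delay of one block keeps the new strategy non-anticipative.

Below, $C$ depends only on $L$ and $T$, and $M_x=1+|x|$. By the discrete Gronwall lemma, every trajectory from $x$ satisfies
$$
|x_k|\le CM_x,\qquad|x_{k+1}-x_k|\le CM_x\tau. \tag{9}
$$
If $m<d+n_B$, the fraction in the statement is at least $\frac12$. By (9), any constant control then suffices.

Otherwise let $n=\lfloor(m-d)/n_B\rfloor\ge1$. Then $d+n_B+m\le3n(d+n_B)$, so it is enough to obtain a loss $CM_x/n$. The memory will hold $x$ and $n$ vectors of $\mathbb R^{n_B}$. These vectors are projected onto $B$ before being passed to $\alpha$, so that the maps in (1) are defined everywhere.

If $n\ge N$, we store all the $b_k$ and reproduce $\alpha$ exactly. Assume now that $n<N$. Let $K=\lceil N/n\rceil$, so that $K\tau\le2T/n$. Divide the steps into at most $n$ consecutive blocks of length $K$, the last one possibly shorter.

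Given $b\in B^N$, let $\bar b_k\in B$ be the mean of $b$ over the block containing $k$. Let $\bar a=\alpha(x,\bar b)$, and let $\bar x_k$ be the trajectory associated with $(\bar a,\bar b)$. Fix $a_*\in A$ and define $\alpha'$ by
$$
a_k=a_*\quad(k<K),\qquad a_k=\bar a_{k-K}\quad(k\ge K).
$$
The block containing $k-K$ is complete before step $k$, and each block mean can be accumulated in its own memory slot. Hence $\alpha'\in\mathcal S_N^m$.

Let $x_k$ be the trajectory associated with $(a,b)$. Then
$$
x_k-\bar x_k=\tau\sum_{i<k}\big[f(x_i,a_i,b_i)-f(\bar x_i,a_i,b_i)\big]+R_k+R_k',
$$
where
$$
R_k=\tau\sum_{i<k}f_1(\bar x_i,a_i)-\tau\sum_{i<k}f_1(\bar x_i,\bar a_i),\qquad R_k'=\tau\sum_{i<k}f_2(\bar x_i)(b_i-\bar b_i).
$$

In $R_k$, pair the term $i+K$ of the first sum with the term $i$ of the second. They have the same control, so by (9) they differ by at most $CM_xK\tau$. At most $2K$ terms are unpaired, and each is bounded by $CM_x$. Thus $|R_k|\le CM_xK\tau$.

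In $R_k'$, freeze $f_2$ at the beginning of each block. By (9) the total error is at most $CM_xK\tau$. Complete blocks then contribute zero, and the incomplete block contributes at most $CK\tau$. Thus $|R_k'|\le CM_xK\tau$.

Gronwall's lemma now gives $\max_k|x_k-\bar x_k|\le CM_x/n$. By (H2),
$$
J_0(x,a,b)\le J_0(x,\bar a,\bar b)+\frac{CM_x}n\le\mathcal J(x,\alpha)+\frac{CM_x}n .
$$
Taking the supremum over $b$ completes the proof. ∎
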